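# Learning In-context $n$-grams with Transformers: Sub-$n$-gram Stationarity Holds at Finite Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre, Yüce and Flammarion (2025) explain the training plateaus of transformers on in-context $n$-grams by showing that sub-$n$-gram solutions become stationary when both the parameter scale $c$ and the sequence length $T$ diverge. We remove the limit in $T$. For every $T\ge4k$ and every prior with positive transition probabilities, we construct parameters whose gradient is $O(e^{-c})$ at fixed $T$, with no statistical error term. They approximate the $k$-gram estimator, with mean squared error $O(1/T)$ when the transition probabilities are bounded below. They are also local minima up to $O(e^{-c})$, and gradient flow on all parameters stays on their plateau for time $e^{c/4}$. Variants cover finite training sets, losses averaged over positions, and weight decay. We also show that a new construction is necessary: at fixed $T$, the gradient at the original one can diverge with $c$.

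## 1. Introduction

Transformers often acquire in-context abilities in jumps, separated by long periods of nearly constant loss (Olsson et al., 2022). For in-context $n$-grams, Edelman et al. (2024) observed that these periods correspond to $k$-gram counting estimators of increasing order.

Varre et al. (2025) account for this through the loss landscape. They build parameters $\theta_*^k$ of scale $c$ that implement the $k$-gram estimator $\hat p$. Their Theorem 4.1 states that
$$
\|\nabla L(\theta_*^k)\|=\sqrt c\;\mathbb E\,O(\|p-\hat p\|^2)+O(T\sqrt c\,e^{-c}),\tag{1}
$$
where $p$ is the true $k$-gram conditional law. At fixed $T$ the first term grows with $c$, so the result needs $T\to\infty$. They identify this as their main limitation, and leave finite contexts, finite samples and weight decay open. Their experiments, however, show plateaus at $T=32$. We therefore ask:

> *Are sub-$n$-grams stationary when the sequence length is held fixed?*

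They are, once the second layer is adjusted to the length. Our contributions are the following.

- In Section 3, we reduce stationarity of the whole transformer to algebraic conditions on one matrix, for any length and any data distribution.
- In Section 4.1, we show that the loss has a finite minimizer among second layers that query only the last $k-1$ tokens, and that this minimizer approximates the $k$-gram estimator.
- In Section 4.2, we eliminate the first term of (1), prove that the plateau is exponentially long, and treat empirical and position-averaged losses. Section 4.4 adds weight decay.

### 1.1 Related Work

**Loss landscapes on Markov data.** The closest work is Varre et al. (2025). We use their model, their copying heads and their way of switching heads off. Treating the last attention row separately also comes from their appendix, where it serves to represent non-contiguous histories. Makkuva et al. (2024) study the stationary points of one-layer transformers on a single binary chain, which is not an in-context task.

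**Estimators at finite length.** D'Angelo et al. (2026) prove that an induction head of finite scale represents a soft context-matching estimator, and observe it in trained models. Our minimizers are soft matchers too, and their estimator is our comparison point in Proposition 4.2. We add existence, stationarity and stability.

**Training dynamics.** Nichani et al. (2024) and Chen et al. (2024) prove that staged training forms induction heads. Gibson et al. (2026) give an effective theory of the passage from unigrams to bigrams. Yüksel et al. (2026) prove stage-wise convergence for a one-layer regression surrogate, and use the fact that saturated attention does not move. We use a quantitative form of that fact.

**Critical points of factorized models.** Embedding the minimizer of a smaller network as a critical point of a larger one is an idea of Fukumizu and Amari (2000). The description of critical points of matrix products by normal spaces to fixed-rank matrices is standard (Trager et al., 2020). In Lemma F.2 we fix the rank of the gradient rather than that of the product.

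## 2. Problem Setting

**Notation.** The vocabulary is $[S]$ with $S\ge2$, and $e_a$ is the one-hot vector of token $a$. We fix $2\le k\le n$. (The unigram is already exactly stationary, at $Q=K=0$.) Unmarked norms are Euclidean or Frobenius. Constants $C$ may change from line to line and depend only on $S$, $n$, the number of heads and the prior. Constants $C_T$ may also depend on $T$. Neither depends on $c\ge1$.

### 2.1 The Next-token Loss

A task $\tau$ is drawn from a prior. It generates a prompt $x=(x_1,\dots,x_T)$ and a next token $y$. The loss is
$$
L(\theta)=-\mathbb E\big[\mathbf 1\{y\in x\}\log(p_\theta(x)[y]+\epsilon)\big].\tag{2}
$$
The model below can only output tokens that occur in the prompt. The indicator therefore removes a term that is independent of $\theta$, and infinite when $\epsilon=0$.

We take $\epsilon=0$ unless stated otherwise. A positive floor $\epsilon$, as used by Nichani et al. (2024), is allowed in Section 3, Theorem 4.5 and Proposition 4.6.

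### 2.2 The In-context $n$-gram Task

Given $\tau$, the tokens form a stationary Markov chain of order $n-1$. We assume that its smallest transition probability $\mu_\tau$ is almost surely positive. This includes the *Dirichlet priors*, whose transition rows are independent Dirichlet vectors. A prior is *uniformly positive* if $\mu_\tau$ is bounded below by a positive constant. Set
$$
\gamma_T=\begin{cases}1/T&\text{for a uniformly positive prior},\\ \big(\mathbb E\min\{1,T^{-1/2}\mu_\tau^{-2n}\}\big)^{1/4}&\text{otherwise.}\end{cases}
$$
Then $1/T\le\gamma_T\le1$ and $\gamma_T\to0$. The decay is polynomial for Dirichlet priors, since $\mathbb P(\mu_\tau\le s)\le Cs^{1/C}$.

Let $w=(x_T,\dots,x_{T-k+2})$ be the history of $y$. We write
$$
p=p_\tau(\cdot\mid w),\qquad H_k=-\mathbb E\log p[y].
$$

**Estimator.** The history of position $i$ is $u_i=(x_{i-1},\dots,x_{i-k+1})$. We put $x_j=x_1$ for $j<1$, which is the padding that $\theta_*^k$ implements. Define
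$$
d(w,u)=\sum_{h=1}^{k-1}S^{h-1}\big((u[h]-w[h])\bmod S\big).
$$
This is injective in $u$ and vanishes exactly at $u=w$. Let $\mathcal M$ be the set of positions that minimize $d(w,u_i)$, and let
$$
\hat p=\frac1{|\mathcal M|}\sum_{i\in\mathcal M}e_{x_i}.
$$
This is the $k$-gram counting estimator, with a fixed fallback when $w$ has not occurred.

### 2.3 The Simplified Disentangled Transformer

We use the model of Varre et al. (2025), with one-hot embeddings and $m\ge k-1$ first-layer heads. Head $h$ has logits $A^{(h)}\in\mathbb R^{T\times T}$, causal row-wise softmax $\sigma^{(h)}$, and value matrix $V^{(h)}\in\mathbb R^{S\times S}$. Put
$$
z_i=\Big(e_{x_i},\ \sum_{j\le i}\sigma^{(1)}_{ij}e_{x_j},\ \dots,\ \sum_{j\le i}\sigma^{(m)}_{ij}e_{x_j}\Big),\qquad \mathbf V=\operatorname{diag}(I,V^{(1)},\dots,V^{(m)}),
$$
with blocks numbered $0,\dots,m$. The second layer has square query and key matrices $Q,K$, and
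$$
W=\mathbf V^\top Q^\top K\mathbf V,\qquad s_i=z_T^\top Wz_i,\qquad p_\theta(x)=\sum_{i\le T}\operatorname{softmax}(s)_i\,e_{x_i}.
$$
Gradients are taken with respect to all of $\theta=(A,V,Q,K)$.

## 3. A Sufficient Condition for Stationarity at Finite Length

We consider first layers $A(c)$ of the form $A^{(h)}_{ij}=c\,\mathbf 1\{j=\rho_h(i)\}$, with two choices of pointers.

- The **shift pointers** are $\rho_h(i)=\max\{i-\min(h,k-1),1\}$.
- The **trimmed pointers** differ only in the last row, where $\rho_h(T)=T-\min(h,k-2)$. The last position then reads exactly the tokens of $w$.

Let $\bar z_i$, $p_W$ and $F(W)$ denote the features, prediction and loss when every head copies its target exactly, that is, at $c=\infty$. The results of this section hold for any $\epsilon\ge0$ and any data distribution. Prompts may be shorter than $T$, in which case the query is their last position.

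**Lemma 3.1.** *If all entries of $A-A(c)$ lie in $[-2,2]$, then*
$$
|L(\theta)-F(W)|+\max_x\|p_\theta(x)-p_W(x)\|_1+\|\nabla_AL(\theta)\|\le C\|W\|\,Te^{-c},\tag{3}
$$
*and $\|\partial_WL-\nabla F(W)\|\le C(1+\|W\|)Te^{-c}$.*

Call $\theta$ a **$k$-configuration** if:

- $A=A(c)$;
- $V^{(h)}=I$ for $h<k$ and $V^{(h)}=0$ for $h\ge k$;
- $Q$ and $K$ are supported on the first $k$ blocks.

We then regard $Q$, $K$, $W=Q^\top K$ and $G=\nabla F(W)$ as $kS\times kS$ matrices. The configuration is **balanced** if $Q=\Sigma^{1/2}U^\top$ and $K=\Sigma^{1/2}R^\top$ for a singular value decomposition $W=U\Sigma R^\top$.

**Proposition 3.2.** *Every $k$-configuration satisfies*
$$
\begin{aligned}\|\nabla L(\theta)\|\le{}&\|QG\|+\|KG^\top\|+\sum_{h=1}^{k-1}\|(W^\top G+WG^\top)_{hh}\|\\&+C(1+\|Q\|+\|K\|+\|W\|)(1+\|W\|)Te^{-c}.\end{aligned}\tag{4}
$$
*If it is balanced and $G_0$ satisfies $W^\top G_0=0$ and $WG_0^\top=0$, then*
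$$
\|\nabla L(\theta)\|\le C(1+\|W\|)\|G-G_0\|+C(1+\|W\|)^2Te^{-c}.\tag{5}
$$

Unlike the condition of Varre et al. (2025, Proposition 3.2), this one does not require the model to output a true conditional probability. That is why it can hold at finite length.

## 4. The Loss Landscape at Finite Length

Throughout this section, $T\ge4k$.

### 4.1 Representing Sub-$n$-grams by Minimizers

Let $J$ move block $h-1$ to block $h$ for $1\le h\le k-1$ and annihilate the other blocks. The point $\theta_*^k$ is the $k$-configuration with shift pointers, $Q=\sqrt c\,J$ and $K=\sqrt c\,JJ^\top$. Its score matrix is $W=cJ^\top$.

We instead let the loss select $W$. Let $\mathcal W$ be the space of matrices supported on block rows $0,\dots,k-2$ and block columns $0,\dots,k-1$. For these matrices the query enters only through $w$.

**Lemma 4.1.** *For either choice of pointers, $F$ attains its minimum on $\mathcal W$ at some $W_T$. For Dirichlet priors one can take $\|W_T\|\le T^C$.*

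The next result identifies the minimizer. Its error term does not depend on $\|W\|$.

**Proposition 4.2.** *For either choice of pointers and every $W\in\mathcal W$,*
$$
F(W)\ge H_k+\tfrac1{12}\,\mathbb E\|p_W-\hat p\|_1^2-C\gamma_T.\tag{6}
$$
*Moreover, $F(\beta J^\top)\le H_k+C\gamma_T$ for $\beta=\log(1/\gamma_T)$.*

### 4.2 Sub-$n$-grams Are Stationary Without a Limit in the Length

**Theorem 4.3 (Main theorem).** *Fix $T\ge4k$.*

*(a) With trimmed pointers, let $\theta_c$ be a balanced $k$-configuration with matrix $W_T$. Its matrices $V,Q,K$ do not depend on $c$, and*
$$
\|\nabla L(\theta_c)\|\le C_Te^{-c},\qquad \min_{\|\theta-\theta_c\|\le1}L(\theta)\ge L(\theta_c)-C_Te^{-c}.
$$
*At $c=\infty$, these matrices minimize the loss globally over $(V,Q,K)$.*

*(b) With shift pointers, let $\theta_c$ be $\theta_*^k$ with only its key matrix replaced, by $K=JW_T/\sqrt c$. Then*
$$
\|\nabla L(\theta_c)\|\le C_T/\sqrt c.
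$$

*In both cases,*
$$
|L(\theta_c)-H_k|+\mathbb E\|p_{\theta_c}-\hat p\|_1^2\le C\gamma_T+C_Te^{-c}.
$$
*For Dirichlet priors, $C_T\le T^C$.*

The length now controls only how closely the stationary predictor resembles counting. The gradient tends to zero at each fixed length.

A small gradient at one point does not by itself bound the duration of a plateau. The next theorem does, for a set of initializations with nonempty interior.

**Theorem 4.4.** *Use trimmed pointers and let $c\ge C\log T$. Suppose that at $\theta_0$ all entries of $A-A(c)$ lie in $[-1,1]$ and $\|(V,Q,K)\|\le c$. Then gradient flow $\dot\theta_t=-\nabla L(\theta_t)$ satisfies, for all $t\le e^{c/4}$,*
$$
F(W_T)-e^{-c/3}\le L(\theta_t)\le L(\theta_0),\qquad \mathbb E\|p_{\theta_t}-\hat p\|_1^2\le C\big(|L(\theta_0)-H_k|+\gamma_T\big).
$$

If $H_k>H_n$ and $m\ge n-1$, this plateau is strictly suboptimal for large $T$, by Theorem 4.3 with $k=n$.

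A second construction keeps the shift pointers and applies to other objectives. In (2), take the expectation under any of the following distributions, with the indicated value of $\delta$.

| Data distribution | $\delta$ |
|---|---|
| Population, length $T$ | $\gamma_T$ |
| Population, uniform over prefix lengths $1,\dots,T$ | $T^{-1}\sum_{j\le T}\gamma_j$ |
| Empirical version of either, on $N\ge2$ independent sequences | the population value plus $\sqrt{\log N/N}$ |

Let $\zeta$ be the probability, under the chosen distribution, that $\hat p[y]=0$.

**Theorem 4.5.** *Let $0\le\epsilon\le T^{-3}$ and $\delta\le1/C$. For every $c\ge1$ there is a balanced $k$-configuration $\theta$ with shift pointers and $\|Q\|,\|K\|\le C\sqrt c$ such that*
$$
\|\nabla L(\theta)\|\le Cc^2Te^{-c}+Cc\,\zeta\min\{1,Te^{-c}/\epsilon\},\qquad \max_x\|p_\theta(x)-\hat p(x)\|_1\le C(\delta+cTe^{-c}).
$$
*The minimum is $1$ when $\epsilon=0$. In the empirical case, the statement holds with probability at least $1-1/N$.*

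For any positive floor in this range, the gradient is again exponentially small in $c$ at fixed $T$ and $N$.

For $\epsilon=0$, the length-$T$ population loss and a uniformly positive prior, we have $\zeta\le Ce^{-T/C}$ (Appendix F). Taking $c=T$ then gives a gradient of size $e^{-\Omega(T)}$. Varre et al. assert this rate for $\theta_*^k$ in the discussion after their theorem, but it does not hold there in general.

**Proposition 4.6.** *Let $S=k=2$, let the tokens be independent fair bits, and let $0\le\epsilon\le T^{-3}$. For all large $T$ and all $c\ge3\log T$,*
$$
\|\nabla L(\theta_*^2)\|\ge\frac{\sqrt c}{6T}.
$$

### 4.3 Proof Sketch

For Theorem 4.3, finitely many test prompts show that the loss grows linearly along every nontrivial direction in $\mathcal W$. This gives a minimizer. To identify it, note that multiplying the $k$-tuple counts by factors $1\pm\Delta$ changes $\log p_W$ by $O(\Delta)$, whatever $W$ is. We may therefore replace the counts by their stationary values, uniformly in $W$. The prediction then depends only on $(\tau,w)$, and the best such prediction is $p$.

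For Theorem 4.5, we keep the matching hard and add a small bias $Z$ on the output token. We cannot simply minimize over $Z$, because the query also sees $x_{T-k+1}$, and exploiting that token can move the prediction far from $\hat p$. We instead use a fixed-point argument to find a nearby saddle, at which $G$ may be nonzero but is annihilated by both factors.

### 4.4 Extensions and Perspectives

**Weight decay.** Let $\Omega=\|(V,Q,K)\|^2$, leaving the positional logits unpenalized.

**Corollary 4.7.** *Let $0<\lambda\le1$ and $\eta=\lambda^{-2}T(\log T)^2e^{-c}$. Fix $A=A(c)$ with trimmed pointers, and let $(V,Q,K)$ minimize $L+\lambda\Omega$. Then the gradient of $L+\lambda\Omega$ in all parameters has norm at most $C\eta$, and*
$$
\mathbb E\|p_\theta-\hat p\|_1^2\le C(\gamma_T+\lambda\log T+\eta).
$$

**Why the last row matters.** Let $\Gamma=\mathbb E[\bar z_T(p-e_y)^\top]$, using shift pointers and the first $k$ blocks. It is nonzero, for instance, for $k=2$ and the binary chain that repeats $x_{i-2}$ with probability $3/4$.

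If $\Gamma\ne0$ and $\epsilon>0$, the Hessian at the points of Theorem 4.5 has an eigenvalue at most $-\|\Gamma\|_{\rm op}+C\delta+o(1)$ as $c\to\infty$ (Appendix F). Thus a $k$-gram can be realized both by a strict saddle and by a stable plateau.

**Limitations.** The first layer must still saturate, and we do not claim an exactly zero gradient at finite $c$. Trimmed pointers are tied to one length. With shift pointers, no floor and fixed $T$, we obtain only the rate $c^{-1/2}$, which relies on the unequal scales of $Q$ and $K$. Theorem 4.4 assumes that all heads are saturated, and does not show that training reaches such a state.

## 5. Conclusion

Sub-$n$-gram stationarity does not require long sequences. At each length, a soft version of the $k$-gram estimator is stationary up to the leakage of the first layer, and it holds gradient flow for exponentially long. It remains open which saturation level training selects, and hence how long plateaus last from a random initialization.

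## References

- S. Chen, H. Sheen, T. Wang, Z. Yang. Unveiling induction heads: Provable training dynamics and feature learning in transformers. NeurIPS, 2024.
- F. D'Angelo, O. K. Yüksel, S. S. Narashiman, N. Flammarion. Induction heads interpolate n-grams. ICML, 2026. arXiv:2607.02800.
- B. Edelman, E. Edelman, S. Goel, E. Malach, N. Tsilivis. The evolution of statistical induction heads: In-context learning Markov chains. arXiv:2402.11004, 2024.
- K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
- C. Gibson, W. Cui, G. Reddy. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151, 2026.
- P. W. Glynn, D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters* 56:143–146, 2002.
- A. V. Makkuva et al. Attention with Markov: A framework for principled analysis of transformers via Markov chains. arXiv:2402.04161, 2024.
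- E. Nichani, A. Damian, J. D. Lee. How transformers learn causal structure with gradient descent. ICML, 2024.
- C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.
- M. Trager, K. Kohn, J. Bruna. Pure and spurious critical points: A geometric study of linear networks. ICLR, 2020.
- A. Varre, G. Yüce, N. Flammarion. Learning in-context $n$-grams with transformers: Sub-$n$-grams are near-stationary points. ICML, 2025. arXiv:2508.12837.
- O. K. Yüksel, R. Alvarez Lucendo, N. Flammarion. Incremental learning of sparse attention patterns in transformers. ICML, 2026. arXiv:2602.19143.

## A. Organization of the Appendix

Appendix B proves the results of Section 3. Appendices C and D prove Lemma 4.1 and Proposition 4.2. Appendix E derives Theorems 4.3 and 4.4 and Corollary 4.7. Appendix F proves Theorem 4.5, the Hessian claim and Proposition 4.6.

## B. Derivatives of the Simplified Transformer

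**Proof of Lemma 3.1.** For a prompt containing $y$, the loss as a function of the scores is
$$
\ell(s)=\log\sum_ie^{s_i}-\log\sum_ie^{s_i}(\mathbf 1\{x_i=y\}+\epsilon).
$$
Hence $\nabla\ell=\omega-\omega'$, where $\omega=\operatorname{softmax}(s)$ and $\omega'$ is the probability vector with $\omega'_i\propto\omega_i(\mathbf 1\{x_i=y\}+\epsilon)$. Both are $2$-Lipschitz functions of $s$ from $\ell_\infty$ to $\ell_1$, and
$$
\partial_WL=\mathbb E\Big[\mathbf 1\{y\in x\}\sum_i(\omega_i-\omega_i')\,z_Tz_i^\top\Big].\tag{7}
$$
Each first-layer row puts mass at most $\eta_0=e^4Te^{-c}$ off its target. Thus $\|z_i-\bar z_i\|_1\le2m\eta_0$, while $\|z_i\|_1=m+1$. Replacing $z$ by $\bar z$ moves each score by at most $C\|W\|\eta_0$. This gives all the bounds except the one on $\nabla_AL$.

For that bound, fix a head and put $g_{ij}=\partial L/\partial\sigma_{ij}$. Row $i$ affects key $i$, and affects the query only when $i$ is the last position. Since $\|\nabla\ell\|_1\le2$, we get $\sum_i\max_j|g_{ij}|\le C\|W\|$. Finally,
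$$
\sum_j\Big|\frac{\partial L}{\partial A_{ij}}\Big|=\sum_j\sigma_{ij}\Big|g_{ij}-\sum_l\sigma_{il}g_{il}\Big|\le2\sum_j\sigma_{ij}|g_{ij}-g_{i,\rho(i)}|\le4\eta_0\max_j|g_{ij}|.
$$
Summing over rows and heads completes the proof. ∎

**Proof of Proposition 3.2.** A head $h\ge k$ enters only through the products of $V^{(h)}$ with block column $h$ of $Q$ and of $K$. Both factors vanish, so the derivatives in these factors and in $A^{(h)}$ vanish. For the other parameters, with $\tilde G=\partial_WL$,
$$
\nabla_KL=Q\tilde G,\qquad\nabla_QL=K\tilde G^\top,\qquad\nabla_{V^{(h)}}L=(W^\top\tilde G+W\tilde G^\top)_{hh}.\tag{8}
$$
Lemma 3.1 now gives (4).

In the balanced case, $\ker Q=\ker W^\top$ and $\ker K=\ker W$, so $QG_0=0$ and $KG_0^\top=0$. Also $\|Q\|^2=\|K\|^2\le C\|W\|$. We may therefore replace $G$ by $G-G_0$ in (4), which gives (5). ∎

## C. Existence of a Finite Minimizer

**Proof of Lemma 4.1.** For $W\in\mathcal W$, a position whose blocks read the tokens $a_0,\dots,a_{k-1}$ has score $\sum_{h=0}^{k-1}g_h(w;a_h)$. Each $g_h(w;a)$ is additive in the coordinates of $w$. Call $W$ *trivial* if every $g_h(w;\cdot)$ is constant. Trivial matrices form a subspace, and adding one does not change $F$.

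Let $\mathcal X$ be the set of prompts that are constant on positions $2k+1,\dots,T-k+1$. Define
$$
\mathcal N(W)=\max_{x\in\mathcal X}\ \max_{b\in x}\Big(\max_is_i-\max_{i:\,x_i=b}s_i\Big).
$$
The constant run has length at least $k+1$, and lengthening it does not change the set of tuples that are read. So $\mathcal N$ does not depend on $T$. It is continuous, nonnegative and positively homogeneous.

Suppose that $\mathcal N(W)=0$. This means that in each prompt of $\mathcal X$, every token present attains the top score. We show that $W$ is trivial.

*Step 1: $g_0(w;\cdot)$ is constant.* Fix $w$ and a token $b$. Begin the prompt with a $k$-tuple of score $\sum_h\max_ag_h(w;a)$, followed by $b$. Some occurrence of $b$ attains this score, which forces $g_0(w;b)=\max_ag_0(w;a)$. We drop $g_0$ from now on.

*Step 2: if $w$ omits a token $b$, every $g_h(w;\cdot)$ is constant.* Fill all unspecified positions with a token $a\ne b$.

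Take histories $u,u'$ that omit $b$. Begin the prompt with history $u'$ followed by $a$, then history $u$ followed by $b$. This is the only $b$, so $u$ scores at least as much as $u'$. By symmetry the two scores are equal. Hence $g_h(w;\cdot)$ is constant off $b$, and we subtract that constant.

Next, put the only $b$ at position $k$. It has score $0$, while position $k+h$ has score $g_h(w;b)$. Hence $g_h(w;b)\le0$ for $1\le h\le k-1$.

Finally, put the only $b$ at position $1$. By the padding it has score $\sum_{h\ge1}g_h(w;b)$, while position $k+1$ has score $0$. The sum is thus nonnegative, and all its terms vanish.

*Step 3: the remaining $w$.* If $S\ge3$, Step 2 covers every $w$ that differs from a constant word in at most one coordinate. Additivity in $w$ then covers all $w$. If $S=k=2$, Step 2 already covers all $w$.

Let $S=2$ and $k\ge3$, with tokens $a,b$. Put $D_h(w)=g_h(w;b)-g_h(w;a)$. By Step 2, $D_h$ vanishes on both constant words. Let $w^{(j)}$ have a single $b$, in coordinate $j$. Consider the prompt ending in $w^{(j)}$ whose only other $b$ is at position $k$.

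Under either choice of pointers, both occurrences of $b$ read only $a$ in blocks $1,\dots,k-1$. The score of position $k+h$ minus their common score is $D_h(w^{(j)})$, so $D_h(w^{(j)})\le0$. By additivity, $\sum_jD_h(w^{(j)})=D_h(b,\dots,b)=0$. All these terms therefore vanish, and $D_h\equiv0$.

*Conclusion.* By compactness, $\mathcal N(W)\ge\|W\|/C$ on the orthogonal complement of the trivial matrices in $\mathcal W$. Let $\pi_T>0$ be the smallest probability of a pair $(x,y)$ with $x\in\mathcal X$. Each term of the loss is nonnegative, and for $y\in x$,
$$
-\log p_W[y]\ge\max_is_i-\max_{i:\,x_i=y}s_i-\log T.
$$
Hence $F(W)\ge\pi_T(\|W\|/C-\log T)$ on that complement. Since $F(0)\le\log T$, a minimizer exists with $\|W_T\|\le C\log T/\pi_T$.

For a Dirichlet prior, let $a$ be the token of the constant run. With prior probability at least $T^{-C}$, all transition probabilities are at least $1/(2ST)$, and $a$ follows $(a,\dots,a)$ with probability at least $1-1/T$. On this event, every token has conditional probability at least $1/(2ST)$ given the earlier ones. All but $4n$ tokens of $(x,y)$ have conditional probability at least $1-1/T$. Thus $\pi_T\ge T^{-C}$. ∎

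## D. Identification of the Minimizer

Let $\hat\nu(a,u)$ be the fraction of positions that carry token $a$ and read history $u$ through the pointers. Let $\nu(a,u)$ be the corresponding stationary probability under $\tau$. Put
$$
r(a,u)=\frac{\hat\nu(a,u)}{\nu(a,u)}-1,\qquad\Delta=\|r\|_\infty,\qquad\mathcal G=\{\Delta\le1/2\}.
$$

**Lemma D.1.** *For either choice of pointers, $\mathbb E\min\{\Delta^2,1\}\le C\gamma_T$ and $\mathbb P(\mathcal G^c)\le C\gamma_T^4$. For uniformly positive priors, $\mathbb P(\mathcal G^c)\le Ce^{-T/C}$.*

*Let $\Lambda$ be a function determined by $(\tau,x_{T-k+1},\dots,x_T,y)$, with first and second derivatives bounded by $C$ on $\{\|r\|_\infty\le1/2\}$. Then*
$$
\big|\mathbb E[\mathbf 1_{\mathcal G}(\Lambda(r)-\Lambda(0))]\big|\le C\gamma_T.
$$

*Proof.* Fix $\tau$. The chain of $(n-1)$-tuples moves between any two states in $n-1$ steps with probability at least $\mu_\tau^{n-1}$. By coupling, events separated by $j$ tokens have covariance at most $(1-\mu_\tau^{n-1})^{\lfloor j/(n-1)\rfloor}$ in absolute value. Also $\nu\ge\mu_\tau^k$, and at most $k$ positions read something other than a window of consecutive tokens. Summing covariances gives
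$$
\mathbb E[\Delta^2\mid\tau]+\big\|\mathbb E[r\mathbf 1_B\mid\tau]\big\|\le C\mu_\tau^{-3n}/T\tag{9}
$$
for every event $B$ determined by $(x_{T-k+1},\dots,x_T,y)$.

If the prior is not uniformly positive, (9) gives $\mathbb E\min\{\Delta,1\}\le C\gamma_T^4$. All the claims follow from this.

Suppose the prior is uniformly positive. We use the inequality of Glynn and Ormoneit (2002): for a chain satisfying a Doeblin condition, the time average of a function bounded by $1$ deviates from its mean by a fixed amount with probability at most $Ce^{-T/C}$. Here $C$ depends only on that amount and the Doeblin constants. Applied to the chain of $n$-tuples, it bounds $\mathbb P(\mathcal G^c)$.

On $\mathcal G$ we have $\Lambda(r)-\Lambda(0)=\langle\nabla\Lambda(0),r\rangle+O(\Delta^2)$. The remaining claims follow from (9) and $\Delta\mathbf 1_{\mathcal G^c}\le2\Delta^2$. ∎

**Proof of Proposition 4.2.** For $W\in\mathcal W$, the score is a function $s(w;a,u)$, and
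$$
p_W[a]\propto\sum_u\hat\nu(a,u)e^{s(w;a,u)}.
$$
Define $\bar p$ by the same formula with $\nu$ in place of $\hat\nu$. It depends on the data only through $(\tau,w)$. On $\mathcal G$ every token occurs, and
$$
\log\frac{p_W[a]}{\bar p[a]}=\log(1+\langle\alpha_a,r\rangle)-\log(1+\langle\alpha,r\rangle),
$$
where $\alpha_a$ and $\alpha$ are probability vectors determined by $(W,\tau,w)$. The first two derivatives of the right side in $r$ are bounded independently of $W$. Lemma D.1 gives
$$
\Big|\mathbb E\Big[\mathbf 1_{\mathcal G}\log\frac{p_W[y]}{\bar p[y]}\Big]\Big|+\mathbb E\|p_W-\bar p\|_1^2+\mathbb E\|\hat p-p\|_1^2\le C\gamma_T.\tag{10}
$$
For the last term we used the lemma with shift pointers, for which $\hat p[a]\propto p[a](1+r(a,w))$ on $\mathcal G$.

*Lower bound.* Since $\log v\le2(\sqrt v-1)$,
$$
-\log\bar p[y]\ge\Xi:=-\log p[y]+2-2\sqrt{\bar p[y]/p[y]}.
$$
Given $(\tau,w)$, the token $y$ has law $p$. Therefore $\mathbb E\Xi^2\le C$, and
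$$
\mathbb E\Xi=H_k+\mathbb E\|\sqrt{\bar p}-\sqrt p\|^2\ge H_k+\tfrac14\mathbb E\|\bar p-p\|_1^2.
$$
The loss is nonnegative off $\mathcal G$, and $|\mathbb E[\Xi\mathbf 1_{\mathcal G^c}]|\le C\gamma_T^2$ by Cauchy–Schwarz. With (10),
$$
F(W)\ge\mathbb E[\Xi\mathbf 1_{\mathcal G}]-C\gamma_T\ge H_k+\tfrac14\mathbb E\|\bar p-p\|_1^2-C\gamma_T.
$$
Now (6) follows from (10) and
$$
\|p_W-\hat p\|_1^2\le3\big(\|p_W-\bar p\|_1^2+\|\bar p-p\|_1^2+\|p-\hat p\|_1^2\big).
$$

*Upper bound.* For $W=\beta J^\top$, a position with the wrong history loses at least $\beta$ in score. Thus $\bar p[y]\ge p[y]/(1+e^{-\beta}/\nu(w))$, where $\nu(w)=\sum_a\nu(a,w)$. Since $\mathbb E[1/\nu(w)]=S^{k-1}$, we get $-\mathbb E\log\bar p[y]\le H_k+S^{k-1}e^{-\beta}$. By (10), the event $\mathcal G$ contributes at most $H_k+C\gamma_T$ to $F$.

Off $\mathcal G$, use $p_W[y]\ge e^{-k\beta}N_y/T$, where $N_y$ counts $y$ in the prompt. Extend the chain to time $2T$. The $l$-th occurrence of a token in $[T+1,2T]$ has at least $l-1$ copies among the preceding $T$ positions. Averaging over these $T$ times and using stationarity gives
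$$
\mathbb P(N_y\le j)\le S(j+1)/T.
$$
Hence $\mathbb P(1\le N_y\le Te^{-v})\le2Se^{-v}$, so $\mathbf 1\{N_y\ge1\}\log(T/N_y)$ has second moment at most $C$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C(1+\beta)\gamma_T^2\le C\gamma_T$. ∎

## E. Proofs of Stationarity and Stability

With trimmed pointers, the query blocks $h\ge k-1$ repeat block $k-2$, and the key blocks $h\ge k$ repeat block $k-1$. Every matrix $W$ therefore has the same scores at $c=\infty$ as some matrix in $\mathcal W$. Consequently, for these pointers, $W_T$ minimizes $F$ over all matrices, and (6) holds for all matrices.

**Proof of Theorem 4.3.** (a) By the observation above, $W_T$ is a global minimizer and $\nabla F(W_T)=0$. Apply (5) with $G_0=0$ to bound the gradient.

If $\|\theta-\theta_c\|\le1$, then $\|W\|\le C(1+\|W_T\|)$. Using (3) at both points,
$$
L(\theta)\ge F(W)-C_Te^{-c}\ge F(W_T)-C_Te^{-c}\ge L(\theta_c)-2C_Te^{-c}.
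$$

(b) The matrix $J^\top J$ projects onto blocks $0,\dots,k-2$, so $Q^\top K=W_T$. Minimality on $\mathcal W$ means that $G$ vanishes on those block rows. Hence $QG=0$ and $W_T^\top G=0$, and $W_TG^\top$ has zero diagonal blocks. By (7), $\|G\|\le C$, so $\|KG^\top\|\le C\|W_T\|/\sqrt c$. The last term of (4) is at most $C_T\sqrt c\,e^{-c}\le C_T/\sqrt c$.

In both cases $F(W_T)\le F(\beta J^\top)\le H_k+C\gamma_T$. The approximation bound follows from (6) and (3). All constants $C_T$ are polynomial in $T$ and $\|W_T\|$, so Lemma 4.1 gives the claim for Dirichlet priors. ∎

**Proof of Theorem 4.4.** The loss is smooth and nonnegative. Therefore
$$
\|\theta_t-\theta_0\|^2\le t\int_0^t\|\dot\theta_s\|^2\,ds\le tL(\theta_0),
$$
and the flow exists for all time. Write $W(t)$ for its score matrix. We have $L(\theta_0)\le\log T+C\|W(0)\|\le Cc^4$. Since $W$ has degree four in $(V,Q,K)$, it follows that $\|W(t)\|\le Cc^8e^{c/2}$ for $t\le e^{c/4}$.

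As long as the entries of $A_t-A(c)$ lie in $[-2,2]$, the right side of (3) is at most $Cc^8Te^{-c/2}\le e^{-c/3}$. During this period $A$ moves by at most $e^{c/4}e^{-c/3}<1$. It therefore cannot reach the boundary of this region by time $e^{c/4}$.

Up to that time, (3) gives
$$
L(\theta_t)\ge F(W_T)-e^{-c/3},\qquad F(W(t))\le L(\theta_0)+e^{-c/3}.
$$
The bound on the prediction follows from (6), (3) and $e^{-c/3}\le1/T\le\gamma_T$. ∎

**Proof of Corollary 4.7.** A minimizer exists by coercivity. Comparison with $(V,Q,K)=0$ gives $\Omega\le\lambda^{-1}\log T$, so $\|W\|\le C\lambda^{-2}(\log T)^2$. The gradient in $(V,Q,K)$ is zero, and (3) bounds the gradient in $A$ by $C\eta$.

The balanced configuration of $\beta J^\top$ has $\Omega\le C\log T$. Comparing with it gives
$$
F(W)\le H_k+C(\gamma_T+\lambda\log T+\eta).
$$
Apply (6) and (3). ∎

## F. Hard Matching with the Original First Layer

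Use shift pointers and the first $k$ blocks. Write $\phi$ for the query feature at $c=\infty$, and $\bar z_i=(e_{x_i},\psi(u_i))$ for the key features. For $W=[Z,\ c\Phi]$, the scores are
$$
s_i=(Z^\top\phi)_{x_i}+c\,\phi^\top\Phi\psi(u_i).
$$
Let $q_Z$ be the probability vector with $q_Z[a]\propto\hat p[a]e^{(Z^\top\phi)_a}$. Define
$$
f(Z)=-\mathbb E\big[\mathbf 1\{\hat p[y]>0\}\log(q_Z[y]+\epsilon)\big].
$$
Then
$$
\nabla f(Z)=\mathbb E[\chi\,\phi(q_Z-e_y)^\top],\tag{11}
$$
where $\chi=q_Z[y]/(q_Z[y]+\epsilon)$ if $\hat p[y]>0$, and $\chi=0$ otherwise. A positive $\hat p[y]$ is at least $1/T$, so for $\|Z\|\le1$,
$$
\mathbb E|1-\chi|\le\zeta+C\epsilon T.\tag{12}
$$

**Lemma F.1.** *Let $\|Z\|\le1$ and $0\le\epsilon\le1$. Suppose that $\phi^\top\Phi\psi(u)\ge\phi^\top\Phi\psi(u')+1$ whenever $d(w,u)<d(w,u')$. Then $\|p_W-q_Z\|_1\le CTe^{-c}$ on every prompt, and*
$$
\big\|\nabla F(W)-[\nabla f(Z),\,0]\big\|\le CTe^{-c}+C\zeta\min\{1,Te^{-c}/\epsilon\}.
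$$

*Proof.* Every score outside $\mathcal M$ is at least $c-C$ below every score inside it. So $\omega$ has mass at most $CTe^{-c}$ outside $\mathcal M$, which proves the first claim.

If $\hat p[y]>0$, the same bound holds for $\omega'$, by comparison with a position in $\mathcal M$ that carries $y$. If $\hat p[y]=0$ and $\epsilon>0$, it holds with an extra factor $1/\epsilon$.

In (7), replace $\omega$ and $\omega'$ by their conditional laws on $\mathcal M$. The error is at most $C$ times their masses outside $\mathcal M$. Since $\psi(u_i)$ is constant on $\mathcal M$, the summand becomes exactly $[\chi\phi(q_Z-e_y)^\top,\,0]$. On the event $\hat p[y]=0$ we may also use the trivial error bound $C$, which covers $\epsilon=0$. ∎

**Lemma F.2.** *Let $g_\infty$ be a smooth function on $\mathbb R^{d_1\times d_2}$ with $\nabla^2g_\infty(0)\succ0$, and put $\Gamma=\nabla g_\infty(0)$. There is a constant $C$, depending only on $g_\infty$, with the following property. If $g$ is continuously differentiable and*
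$$
\sup_{\|Z\|\le1}\|\nabla g(Z)-\nabla g_\infty(Z)\|\le\delta'\le1/C,
$$
*then there is $Z$ such that $M=\nabla g(Z)$ has the same rank as $\Gamma$ and*
$$
Z^\top M=0,\qquad ZM^\top=0,\qquad\|Z\|+\|M-\Gamma\|+\|\Pi_M-\Pi_\Gamma\|\le C\delta'.
$$
*Here $\Pi_M$ is the orthogonal projection onto the complement of the column space of $M$.*

*Proof.* In orthonormal bases, write $\Gamma=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}$ with $\Sigma$ invertible. Empty blocks are omitted. For $\xi=(X,B,D,Y)$, set
$$
M(\xi)=\begin{pmatrix}I\\B\end{pmatrix}(\Sigma+X)\begin{pmatrix}I&D\end{pmatrix},\qquad Z(\xi)=\begin{pmatrix}-B^\top\\I\end{pmatrix}Y\begin{pmatrix}-D^\top&I\end{pmatrix}.
$$
Then $Z(\xi)^\top M(\xi)=0$ and $Z(\xi)M(\xi)^\top=0$ identically.

The map $\xi\mapsto\nabla g_\infty(Z(\xi))-M(\xi)$ vanishes at $0$. Its derivative there is
$$
\mathcal D\xi=\nabla^2g_\infty(0)\left[\begin{pmatrix}0&0\\0&Y\end{pmatrix}\right]-\begin{pmatrix}X&\Sigma D\\B\Sigma&0\end{pmatrix}.
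$$
If $\mathcal D\xi=0$, pairing with $\begin{pmatrix}0&0\\0&Y\end{pmatrix}$ gives $Y=0$, and then $X$, $B$ and $D$ vanish. Both spaces have dimension $d_1d_2$, so $\mathcal D$ is invertible.

On a fixed neighborhood of $0$, the continuous map
$$
\xi\mapsto\xi-\mathcal D^{-1}\big(\nabla g(Z(\xi))-M(\xi)\big)
$$
has norm at most $\|\xi\|/2+\|\mathcal D^{-1}\|\delta'$. For small $\delta'$, it maps the closed ball of radius $2\|\mathcal D^{-1}\|\delta'$ into itself. Brouwer's theorem gives a fixed point, at which $\nabla g(Z(\xi))=M(\xi)$.

The matrix $\Sigma+X$ is invertible, so the column space of $M(\xi)$ is the graph of $B$. The bounds follow from $\|\xi\|\le C\delta'$. ∎

**Proof of Theorem 4.5.**

*The limiting problem.* Define $q_Z^\infty$ like $q_Z$, with $p$ in place of $\hat p$. Let $f_\infty(Z)=-\mathbb E\log q_Z^\infty[y]$ under the length-$T$ population law. By stationarity, $f_\infty$ does not depend on $T$, and $\nabla f_\infty(0)=\Gamma$.

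Restrict $Z$ to the matrices whose rows sum to zero and whose columns lie in the span of the possible vectors $\phi$. This space contains the gradients of $f$ and $f_\infty$. In orthonormal bases it is a full matrix space, with the products in Lemma F.2 preserved. On it,
$$
\nabla^2f_\infty(0)[Z,Z]=\mathbb E\operatorname{Var}_{a\sim p}\big((Z^\top\phi)_a\big)>0\qquad(Z\ne0),
$$
because every $\phi$ has positive probability and $p$ has full support.

*Closeness to the limit.* We claim that
$$
\sup_{\|Z\|\le1}\|\nabla f(Z)-\nabla f_\infty(Z)\|\le C\delta.\tag{13}
$$
By (11) and (12), it suffices to bound $\zeta$ and $\mathbb E[\phi(q_Z-e_y)^\top]-\nabla f_\infty(Z)$ by $C\delta$.

At length $T$, every tuple occurs on $\mathcal G$, so $\zeta\le\mathbb P(\mathcal G^c)$. On $\mathcal G$ we also have $q_Z[a]\propto q_Z^\infty[a](1+r(a,w))$, and the normalized vector has bounded first and second derivatives in $r$. Lemma D.1 gives both bounds, as well as the exponential bound on $\zeta$ quoted in Section 4.2.

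Averaging over lengths handles the second distribution. Lengths below $4k$ contribute $O(1/T)$.

For the empirical distributions, apply Hoeffding's inequality across the $N$ sequences. Apply it to $\zeta$, and to the entries of $\mathbb E[\phi(q_Z-e_y)^\top]$ for $Z$ in a $1/N$-net of the unit ball. These entries are bounded and Lipschitz in $Z$, so a union bound proves (13) with probability at least $1-1/N$.

*The construction.* Lemma F.2 provides $Z$ and $M=\nabla f(Z)$. Choose $\Phi_0$, with zero last block row, so that
$$
\phi^\top\Phi_0\psi(u)=-2d(w,u).
$$
The first $k-1$ block rows of $\Gamma$ vanish, because $\mathbb E[p-e_y\mid\tau,w]=0$. This is the conditioning identity used by Varre et al. (2025). It gives $\Pi_\Gamma\Phi_0=\Phi_0$.

Set $\Phi=\Pi_M\Phi_0$ and $W=[Z,\ c\Phi]$. Then $\|\Phi-\Phi_0\|\le C\delta$, so for small $\delta$ the hypotheses of Lemma F.1 hold. With $G_0=[M,\,0]$, the identities $Z^\top M=0$, $\Phi^\top M=0$ and $ZM^\top=0$ give
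$$
W^\top G_0=0,\qquad WG_0^\top=0.
$$
Take a balanced configuration of $W$, noting that $\|W\|\le Cc$. The gradient bound follows from (5) and Lemma F.1. The prediction bound follows from (3), Lemma F.1 and $\|q_Z-\hat p\|_1\le C\|Z\|$. ∎

**Negative curvature.** If $\Gamma\ne0$, then $M\ne0$, so $W$ is singular. There is thus a unit vector $v$ with $Q^\top v=K^\top v=0$. Let $v_1,v_2$ be leading left and right singular vectors of $\tilde G=\partial_WL$.

Replacing $(Q,K)$ by $(Q+svv_1^\top,\ K-svv_2^\top)$ changes $W$ to $W-s^2v_1v_2^\top$. The second derivative of $L$ in $s$ at $0$ is $-2\|\tilde G\|_{\rm op}$, along a direction of squared norm $2$. For $\epsilon>0$ we have $\tilde G\to[M,\,0]$ as $c\to\infty$. This proves the claim in Section 4.4. ∎

**Proof of Proposition 4.6.** At $\theta_*^2$ we have $Z=0$ and $\phi^\top\Phi\psi(u)=1-d(w,u)$, so Lemma F.1 applies. Let $\tilde G_{00}$ be the top left block of $\partial_WL$. By Lemma 3.1, (11) and (12),
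$$
\operatorname{tr}\tilde G_{00}=\mathbb E\,\hat p[x_T]-\tfrac12+O(cTe^{-c}+\zeta+\epsilon T).
$$
The error is $o(1/T)$, uniformly over $c\ge3\log T$.

Condition on $x_T=a$. Put $l=T-2$, and let $j$ count the occurrences of $a$ in $x_2,\dots,x_{T-1}$. Given $j$, their positions form a uniformly random subset.

- If $x_1\ne a$, there are $j$ positions with history $a$, and on average $j^2/l$ of them carry $a$. So the conditional mean of $\hat p[a]$ is at least $j/l$, including when $j=0$.
- If $x_1=a$, there are $j+2$ such positions, counting the padded first one. On average $1+j(j+1)/l$ of them carry $a$. The conditional mean is then $\frac jl+\frac{1-j/l}{j+2}$.

Since $j+2\le T$ and $\mathbb E[j/l]=1/2$, we obtain $\mathbb E\,\hat p[x_T]\ge\frac12+\frac1{4T}$. By (8), with $Q=\sqrt c\,J$,
$$
\|\nabla_KL(\theta_*^2)\|\ge\sqrt c\,\|\tilde G_{00}\|\ge\sqrt{c/2}\;\operatorname{tr}\tilde G_{00}\ge\frac{\sqrt c}{6T}
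$$
for all large $T$. ∎
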